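\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{The Price of Preventing Vote Splitting\\ in Gaussian Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability selection can discard every useful feature when correlated features split the vote. Cluster stability selection \citep{FB} addresses this when the features form clusters. We determine, for Gaussian data, how sparse a stable and predictive method can be under arbitrary correlation.

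We ask that the features selected with probability at least $\tau$, refitted with $\ell_1$ budget $L$, come within $\varepsilon$ of the best $R^2$ attainable with that budget from all $p$ features. Put $m=L^2\log(p)/\varepsilon^2$, and suppose that $\tau\in(0,1)$ is fixed, $L\ge1$, $\varepsilon$ is small and $m\le\sqrt p$. Among selectors that may depend on the design and must work for every response, the smallest expected model size $s^*$ on the worst design satisfies
\[
\log s^*\asymp \log m+\frac{m}{m+n}\log p
\]
at every sample size $n$. Moreover, $s^*\asymp m$ once $n\gtrsim m(\log p)^3\log m$. Thus a power of $p$ features is needed at the sample size $n\asymp m$ that suffices for prediction alone. The lower bounds persist if cluster averages are selected in place of features. The upper bounds are attained by \emph{anchored selection}, which solves two convex programs built on one fixed unlabeled sample. A single rule that must work for all designs needs $\tau p$ features, however large $n$ is.
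\end{abstract}

\section{Introduction}

A selected feature is most convincing when a second study would probably select it too. \emph{Stability selection} \citep{MB,SSa} turns this idea into a method. It runs a base procedure on many half-samples and keeps the features whose share of the votes reaches a threshold $\tau$. Its best-known weakness is \emph{vote splitting} \citep{SSb}: when several features can do the same job, it may be that none of them is chosen often.

\citet{FB} analyze this failure for the lasso in a model with two proxies for a latent variable and one further feature. They propose \emph{cluster stability selection}, which pools the votes within given clusters. Their aim is a selected set that is sparse, stable and predictive at once, and their experiments suggest that these properties compete. Two questions remain. Is vote splitting a defect of the lasso, or does every procedure suffer from it? And what can be achieved when the correlations do not form clusters?

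We answer both for Gaussian data. We require that the features with high selection probability predict nearly as well as the population lasso on all the features, and we find how many features a procedure must select to guarantee this. We assume neither a sparse true model nor any condition on the correlation matrix.

\begin{example}\label{ex}
Fix the threshold $\tau$, the $\ell_1$ budget and a small prediction tolerance, and let $p\to\infty$. Without a stability requirement, $O(\log p)$ observations and $O(1)$ features suffice. With it, our results give the following optimal model sizes on the worst design.
\begin{center}
\begin{tabular}{lll}
\toprule
The rule & Sample size & Model size\\
\midrule
is the same for all designs & any $n$ & $\tau p$\\
may depend on the design & $n\asymp\log p$ & $p^{\Theta(1)}$\\
may depend on the design & $n\asymp(\log p)^2/\log\log p$ & $(\log p)^{\Theta(1)}$\\
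may depend on the design & $n\ge C(\log p)^4\log\log p$ & $\Theta(\log p)$\\
\bottomrule
\end{tabular}
\end{center}
The sample size in the third row is the smallest order at which a polylogarithmic model size is possible.
\end{example}

Several lines of work are related to ours. The closest is that of \citet{ZBT}, who measure stability through the subspaces spanned by selected sets. They prove error control and, under conditions on the base procedure, selection consistency, mainly for clustered designs. \citet{SM} bound the stability of any selector that meets featurewise level and power requirements. Our requirement is only predictive, so the selector is free to decide which features matter. \citet{XCM} show that sparsity conflicts with uniform algorithmic stability, and \citet{CAR} give an impossibility result for feature rankings under collinearity. \citet{ASW} obtain leave-one-out stability by returning several nearly tied models. To our knowledge, none of this work determines the model size or the sample size needed for stable prediction.

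Our arguments borrow from other areas. Topological obstructions to replicable learning are due to \citet{CMY} and \citet{DPVV}, and the Borsuk--Ulam theorem is used for this purpose by \citet{CCMY} and \citet{BHHLT}. Those results concern the repetition of an entire output. Here individual features must recur, and the selected set itself need never do so. Replicability with a shared random seed was introduced by \citet{ILPS} and related to isoperimetry by \citet{HIKLY}. Our use of hypercontractivity follows lower bounds for nearest-neighbor hashing \citep{MNP,ALRW}. Our method combines the exponential shifts of \citet{MPX} and \citet{MPVX} with a lasso computed from marginal correlations and a reference panel, as is done in genetics \citep{Mak}. It also resembles the randomized lasso of \citet{MB}, except that its perturbations are drawn once and then kept.

The paper is organized around the following contributions.
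\begin{itemize}
\item In Section \ref{sec.universal} we show that every selection rule can be made to split its vote. For some noise levels in the proxy model, the true proxies are the least frequently selected features (Theorem \ref{thm.universal}).
\item In Section \ref{sec.frontier} we state our main result, the optimal trade-off between model size and sample size for rules that may depend on the design (Theorem \ref{thm.main}). It assumes a small tolerance and $m\le\sqrt p$.
\item In Section \ref{sec.lower} we give the lower bounds (Theorem \ref{thm.lower}). They apply to cluster averages as well as to features. The bound of order $m$ also applies to a population version of subspace stability.
\item In Section \ref{sec.method} we introduce anchored selection, which attains the upper bounds on every design (Theorem \ref{thm.upper}). With high probability its output lies between two fixed sets, the smaller of which is predictive.
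\end{itemize}
Section \ref{sec.setup} sets up the problem. All proofs are in the appendices.

\section{Stable and Predictive Selection}\label{sec.setup}

A \emph{design} is a $p\times p$ correlation matrix $\Sigma$, possibly singular. Let $X\sim\mathcal N(0,\Sigma)$. A \emph{response} is any centered variable $y$ of positive variance that is jointly Gaussian with $X$. We observe $n$ independent copies of $(X,y)$, collected in $(\boldsymbol X,\boldsymbol y)$. We write $[p]=\{1,\dots,p\}$ and $\|\cdot\|$ for the Euclidean norm.

Let $b_j$ be the correlation of $X_j$ with $y$. The out-of-sample $R^2$ of a coefficient vector $\beta$ is
\[
V(\beta):=1-\E\big(y/\mathrm{sd}(y)-X^\top\beta\big)^2=2b^\top\beta-\beta^\top\Sigma\beta .
\]
For $T\subseteq[p]$, put
\[
V_L(T):=\max\{V(\beta):\|\beta\|_1\le L,\ \operatorname{supp}\beta\subseteq T\}.
\]
Thus $V_L([p])$ is the $R^2$ of the population lasso with budget $L$. This is the usual benchmark when nothing is assumed about the design \citep{GR}.

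A \emph{selector} is a measurable, possibly randomized, map from the data to a set $\hat S\subseteq[p]$. Its selection probabilities are $\pi_j:=\Prob(j\in\hat S)$, taken over the data and any internal randomness. These are the quantities that stability selection estimates from $2n$ observations. The \emph{stable set} is $S_\tau:=\{j:\pi_j\ge\tau\}$.

\begin{definition}[Reliability and size]\label{def}
Fix $\tau\in(0,1)$, $L\ge1$ and $\varepsilon\in(0,1)$. A selector is \textbf{reliable} for a design and a response if
\[
V_L(S_\tau)\ge V_L([p])-\varepsilon .
\]
Its \textbf{size} on a design is the supremum of $\E|\hat S|$ over responses. Let $s^*(n,\Sigma)$ be the infimum of the sizes of the selectors that are reliable for $\Sigma$ and every response, and let $s^*(n):=\sup_\Sigma s^*(n,\Sigma)$.
\end{definition}

Reliability says that vote splitting costs at most $\varepsilon$ in $R^2$. We use it in place of an overlap index such as that of \citet{NSB}, which can be inflated by adding a fixed list of useless features. The expected size is also the quantity that enters the error bounds of stability selection.

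Throughout, $p\ge3$ and
\[
m:=\frac{L^2\log p}{\varepsilon^2}.
\]
If stability is not required, an $R^2$ within $O(\varepsilon)$ of $V_L([p])$ is attainable with $O(m)$ observations and $O(L^2/\varepsilon)$ features (Remark \ref{rem.maurey}).

\section{Theory}

\subsection{Every Selection Rule Can Split Its Vote}\label{sec.universal}

We begin with proxies of unequal quality for a single latent variable:
\begin{equation}\label{proxy}
y=Z+\sigma\xi,\qquad X_j=\rho_jZ+\sqrt{1-\rho_j^2}\,\zeta_j,\quad j\in[p].
\end{equation}
Here $Z,\xi,\zeta_1,\dots,\zeta_p$ are independent standard Gaussians and $\sigma>0$. A feature with $\rho_j=0$ is pure noise. When the proxies are exchangeable, a rule can avoid splitting its vote by favoring the lowest index. The next result shows that no such device works for all $\rho$.

\begin{theorem}\label{thm.universal}
Fix any selector, any $n$, $\sigma>0$ and $\bar\rho\in(0,1)$. There is $\rho\in[0,\bar\rho]^p$ with $\max_j\rho_j=\bar\rho$ such that, under \eqref{proxy},
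\[
\pi_j=\min_{k\in[p]}\pi_k\le\frac{\E|\hat S|}{p}\qquad\text{for every $j$ with }\rho_j>0 .
\]
Consequently, among selectors that are reliable for all designs and responses, the smallest worst-case value of $\E|\hat S|$ is exactly $\tau p$.
\end{theorem}

The value $\tau p$ is attained by ignoring the data and selecting each feature with probability $\tau$. The theorem also extends the negative result of \citet{FB} from the lasso to every sufficiently sparse base procedure.

\begin{corollary}\label{cor.ss}
Suppose a selector has $\E|\hat S|\le s$ throughout the family \eqref{proxy}. Use it as the base procedure of complementary pairs stability selection on $2n$ observations, with threshold $\tau>1/2$. At the $\rho$ of Theorem \ref{thm.universal}, the output contains only noise features with probability at least $1-s^2/\{(2\tau-1)p\}$.
\end{corollary}

(Both results are proved in Appendix \ref{app.universal}.)

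\subsection{The Optimal Trade-Off Between Model Size and Sample Size}\label{sec.frontier}

Cluster stability selection takes information about the design as an input. We now allow the selector to depend on the design in any way, and find the most that such information can achieve. In Theorems \ref{thm.main} and \ref{thm.lower}, the positive constants $c$, $C$ and $\varepsilon_0$ depend only on $\tau$, and we assume
\begin{equation}\label{regime}
L\ge1,\qquad 0<\varepsilon\le\varepsilon_0,\qquad m\le\sqrt p .
\end{equation}

\begin{theorem}\label{thm.main}
Assume \eqref{regime}.
\begin{enumerate}[(i)]
\item For every $n\ge1$,
\[
c\Big(\log m+\frac{m}{m+n}\log p\Big)\le\log s^*(n)\le C\Big(\log m+\frac{m}{m+n}\log p\Big).
\]
\item For every $n\ge1$, $s^*(n)\ge cm$. If $n\ge Cm(\log p)^3\log m$, then also $s^*(n)\le Cm$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app.other}.
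\end{proof}

Stability therefore has two costs. The first is statistical. At $n\asymp m$ there is enough information to predict, yet a reliable selector must report a power of $p$ features. The exponent decays in proportion to $m/n$. The second cost remains with unlimited data: the model size cannot fall below order $m$, which exceeds the size $L^2/\varepsilon$ sufficient for prediction by a factor of $\log(p)/\varepsilon$.

\subsection{Clustering Does Not Remove Either Cost}\label{sec.lower}

The lower bounds hold for a larger class of methods. A \emph{dictionary} is a finite family of unit-variance linear combinations of the features. It may depend on $\Sigma$ and may be of any cardinality. Definition \ref{def} extends to selectors that output dictionary elements: we compute $V_L(S_\tau)$ from the stable elements and keep the benchmark $V_L([p])$ of the original features.

For example, the dictionary may contain the standardized averages of all subsets of the features. This covers the representatives reported by simple averaged and sparse cluster stability selection, with known or estimated clusters.

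\begin{theorem}\label{thm.lower}
Assume \eqref{regime}. There is a design with $\max_{j\ne k}|\Sigma_{jk}|\le C\varepsilon/L$ on which the following hold for every $n$.
\begin{enumerate}[(i)]
\item For any dictionary and any selector of size at most $cm$, there is a response with $V_L([p])\ge2\varepsilon$ that is independent of the entire stable set.
\item For any dictionary, a selector that is reliable for every response has size at least
\[
\frac{\tau^2}{8}\,p^{\,cm/(m+n)} .
\]
\item Let $R_j^2(S)$ be the population $R^2$ of $X_j$ regressed on $(X_k)_{k\in S}$. For any selector of original features with size at most $cm$, there is a response with $V_L([p])\ge2\varepsilon$ that is independent of all the features with $\E R_j^2(\hat S)\ge\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app.lower}.
\end{proof}

Part (iii) credits a feature whenever the selected set can stand in for it. It concerns the population analogue of the stability score of \citet{ZBT}. Parts (i) and (iii) rule out any way of refitting the stable features, whereas part (ii) uses the $\ell_1$ budget in Definition \ref{def}. All pairwise correlations in this design are small, so vote splitting can be unavoidable even when there are no highly correlated clusters to find.

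\begin{remark}[Ideal clusters]
The dependence of the model size on $p$ does come from correlation. Suppose the features form independent clusters of identical copies. Keep one copy per cluster, and select it if the estimate \eqref{bhat} below has $|\hat b_j|\ge\varepsilon/(4L)$. The kept copies have $\sum_jb_j^2\le1$, and discarding those with $|b_j|<\varepsilon/(2L)$ costs at most $\varepsilon$. By a Gaussian tail bound, this rule is reliable with size $O(L^2/\varepsilon^2)$ once $n\ge Cm$.
\end{remark}

\begin{remark}[Shared seeds]\label{rem.seed}
One can weaken reliability by letting all replications share a random seed, and asking only that for each response at least half of the seeds give a reliable selector. Part (ii) still holds, with $\tau^2/16$ in place of $\tau^2/8$ (Appendix \ref{app.hyper}). Theorem \ref{thm.universal} and parts (i) and (iii) concern one fixed rule. They apply to each seed separately, and the unfavorable distribution may then depend on the seed.
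\end{remark}

\section{Anchored Selection}\label{sec.method}

\subsection{Description of Method}

A lasso that also reports its nearly active features does not split votes, because a feature that is active in one sample is nearly active in the next. The difficulty is that all $p$ features may be nearly active. We prevent this by adding fixed random bonuses to the features and solving the lasso in a fixed space of low dimension. In that space no residual of bounded norm can produce many near-ties.

Put
\[
\ell:=\log(2p),\qquad \eta:=\frac{\varepsilon}{40L},\qquad \gamma:=\frac{\eta}{\ell},\qquad J:=[p]\times\{+,-\}.
\]
The \emph{anchor} consists of two independent objects. They are drawn once, independently of the data, and reused for every subsample, replication and response:
\begin{itemize}
\item a matrix $A\in\R^{M\times p}$ such that the rows of $\sqrt M A$ are $M$ independent unlabeled observations from $\mathcal N(0,\Sigma)$;
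\item independent standard exponential bonuses $\omega_i$, $i\in J$.
\end{itemize}
The method uses no other knowledge of $\Sigma$. For $i=(j,\pm)$, let $a_i$ be $\pm$ the $j$th column of $A$. For $w$ in the probability simplex $\Delta_J$, let $\beta(w)_j:=L(w_{j,+}-w_{j,-})$. These vectors fill the $\ell_1$ ball of radius $L$. For $u\in\R^M$, define the \emph{scores} and \emph{gaps}
\[
h_i(u):=\ip{a_i}{u}+\gamma\omega_i,\qquad g_i(u):=\max_{k\in J}h_k(u)-h_i(u).
\]
Finally, let $\psi(x):=\gamma\log\sum_{j=1}^p(e^{x_j/\gamma}+e^{-x_j/\gamma})$, so that $\|x\|_\infty\le\psi(x)\le\|x\|_\infty+\eta$.

\medskip\noindent\textbf{Algorithm (anchored selection with margin $r$).}
\begin{enumerate}
\item Estimate the marginal correlations by
\begin{equation}\label{bhat}
\hat b:=\boldsymbol X^\top\boldsymbol y/(\sqrt n\,\|\boldsymbol y\|).
\end{equation}
\item Find a response on the anchor that nearly reproduces them. Set $\hat z:=z(\hat b)$, where
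\begin{equation}\label{step2}
z(x):=\operatorname*{arg\,min}_{z\in\R^M}\Big\{\frac\eta2\|z\|^2+\psi(x-A^\top z)\Big\}.
\end{equation}
\item With $z=\hat z$, solve the perturbed lasso
\begin{equation}\label{step3}
\min_{w\in\Delta_J}\Big\{\frac1{2L}\|z-A\beta(w)\|^2-\gamma\sum_{i\in J}\omega_iw_i\Big\}.
\end{equation}
Call a solution $\hat w$, and set $\hat\beta:=\beta(\hat w)$ and $\hat u:=\hat z-A\hat\beta$.
\item Return $\hat S:=\{j:g_{(j,+)}(\hat u)\le2r\text{ or }g_{(j,-)}(\hat u)\le2r\}$.
\end{enumerate}

Both programs are convex, and $\hat S$ is a deterministic function of the data and the anchor. For an error probability $\alpha$ we use the margin
\begin{equation}\label{margin}
r:=\max\Big\{\frac{48\kappa^2}{\gamma},\ 2\kappa\sqrt{\log\frac{4N_0}{\alpha}}\Big\},
\end{equation}
where
\[
\kappa:=\frac{4\Lambda}{\sqrt n},\qquad \Lambda:=1+\frac{C_0\ell}{2\eta\sqrt M},\qquad N_0:=164M\log(4\ell),
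\]
and $C_0$ is the universal constant in \eqref{embed}.

\subsection{Properties of Anchored Selection}

In this subsection $C$ is universal and $C_1:=3200\max\{C_0^2,81\}$. Condition \eqref{regime} is not needed.

\begin{theorem}\label{thm.upper}
Let $L\ge1$, $\varepsilon\in(0,1)$, $\alpha\in(0,1/2]$ and $n,M\ge C_1m$, and use the margin \eqref{margin}. For every design, with probability at least $1-2/p$ the anchor has the following property. For every response there are sets $T_-\subseteq T_+\subseteq[p]$, not depending on the data, such that
\[
V_L(T_-)\ge V_L([p])-\varepsilon,\qquad
\Prob(T_-\subseteq\hat S\subseteq T_+)\ge1-\alpha,\qquad
\E|\hat S|\le|T_+|+\alpha,
\]
where $\Prob$ and $\E$ are conditional on the anchor. Moreover:
\begin{enumerate}[(i)]
\item If $M=\lceil C_1m\log p\rceil$, then $|T_+|\le C\alpha^{-1}m^2(\log p)^4\,p^{\,Cm/n}$.
\item If $M=\lceil C_1m\rceil$ and $n\ge Cm(\log p)^3\log(m/\alpha)$, then $|T_+|\le6M$.
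\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app.upper}.
\end{proof}

One good anchor serves all responses, including those chosen with knowledge of the anchor. If $\alpha\le1-\tau$, then $T_-\subseteq S_\tau$ and the selector is reliable. The guarantee passes to stability selection, with any number of subsamples.

\begin{corollary}\label{cor.upper}
Fix an anchor with the property in Theorem \ref{thm.upper}. Use anchored selection as the base procedure of stability selection on $2n$ observations, with threshold $\tau\in(1/2,1)$. For every response, the output lies between $T_-$ and $T_+$ with probability at least $1-\alpha/(1-\tau)$.
\end{corollary}

\begin{proof}
See Appendix \ref{app.other}.
\end{proof}

\section{Conclusion}

No fixed sparse selection rule avoids vote splitting on all designs, and on some designs no clustering removes its cost. It can nevertheless be prevented on every Gaussian design by a rule built from one fixed unlabeled sample. In the regime \eqref{regime}, this rule has the optimal worst-case model size up to a constant power at sample sizes $n\ge C_1m$, and up to a constant factor once $n$ exceeds $m$ by a polylogarithmic factor.

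We have not determined the constant in the exponent of $p$, or the sample-size trade-off when the stable features may be refitted without an $\ell_1$ budget. Extending the upper bounds beyond Gaussian data is also open.

\appendix

\section{Proofs of Theorem \ref{thm.universal} and Corollary \ref{cor.ss}}\label{app.universal}

\begin{proof}[Proof of Theorem \ref{thm.universal}]
For $w$ in the probability simplex $\Delta\subset\R^p$, let $\rho(w):=\bar\rho\,w/\|w\|_\infty$, and let $\pi(w)$ be the resulting vector of selection probabilities. The covariance of $(X,y)$ is nonsingular and continuous in $w$. Hence the law of the data is continuous in total variation, and $\pi$ is continuous.

Consider the map that sends $w$ to the Euclidean projection of $w-\pi(w)$ onto $\Delta$. By Brouwer's theorem it has a fixed point $w$. There, $\ip{\pi(w)}{w'-w}\ge0$ for all $w'\in\Delta$. So $w$ is supported on the smallest coordinates of $\pi(w)$. Since $\sum_j\pi_j=\E|\hat S|$, the first claim follows.

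Now choose $\bar\rho$ and $\sigma$ with $\bar\rho^2/(1+\sigma^2)>\varepsilon$. Taking $\beta=b_je_j$ for a best proxy $j$ gives $V_L([p])\ge b_j^2>\varepsilon$. A set $T$ of noise features has $V_L(T)=0$. Reliability therefore forces $\pi_j\ge\tau$ for some $j$ with $\rho_j>0$, and so $\E|\hat S|\ge\tau p$. Conversely, selecting each feature with probability $\tau$ gives $S_\tau=[p]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.ss}]
We use the argument of \citet{SSa}. If feature $j$ has vote share at least $\tau$, then both halves select it in at least a fraction $2\tau-1$ of the pairs. That fraction has mean $\pi_j^2$, which is at most $(s/p)^2$ when $\rho_j>0$. Apply Markov's inequality and sum over such $j$.
\end{proof}

\section{Proof of Theorem \ref{thm.lower}}\label{app.lower}

Here and in Appendix \ref{app.upper} we use the following standard facts \citep{Ball,BLM,Ver}.
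\begin{itemize}
\item A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Prob(f-\E f\ge t)\le e^{-t^2/(2K^2)}$.
\item An $n\times d$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$.
\item If $x$ is uniform on the unit sphere or the unit ball of $\R^d$ and $\|v\|\le1$, then $\Prob(|\ip xv|\ge t)\le2e^{-dt^2/2}$.
\item A $1$-Lipschitz function of a uniform point on that sphere exceeds its mean by $t$ with probability at most $2e^{-cdt^2}$, for a universal $c>0$.
\end{itemize}

\subsection{The Design}

Put $d:=\lfloor m/1024\rfloor$. By \eqref{regime}, taking $\varepsilon_0$ small makes both $p$ and $d/\log p$ larger than any prescribed constant. In particular $d\ge m/2048$, and we may assume $\varepsilon\le1/8$. Part (a) of the next lemma is a form of a theorem of \citet{Glu}.

\begin{lemma}\label{lem.design}
There are unit vectors $x_1,\dots,x_p\in\R^d$ with the following properties.
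\begin{enumerate}[(a)]
\item The convex hull of the $\pm x_j$ contains the centered ball of radius $4\varepsilon/L$.
\item $|\ip{x_j}{x_k}|\le3\sqrt{\log(p)/d}$ for $j\ne k$.
\item Let $P_S$ be the projection onto the span of $(x_k)_{k\in S}$. If $|S|\le\tau d/8$, then at most $2|S|$ indices $j$ have $\|P_Sx_j\|^2\ge\tau/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_j=G_j/\|G_j\|$ for independent $G_j\sim\mathcal N(0,I_d)$. We show that each property fails with probability less than $1/3$.

For (a), put $t=\frac12\sqrt{\log p}$. For a unit vector $\theta$, we have $\Prob(|\ip{G_j}\theta|\ge t)\ge ce^{-t^2}=cp^{-1/4}$. The sphere has a $t/(4\sqrt d)$-net with at most $(12\sqrt d/t)^d\le p^{\sqrt p}$ points. So, outside an event of probability at most $p^{\sqrt p}\exp(-cp^{3/4})+pe^{-d/2}$, we have $\max_j|\ip{G_j}\theta|\ge t$ on the net and $\max_j\|G_j\|\le2\sqrt d$. Then $\max_j|\ip{G_j}\theta|\ge t/2$ on the whole sphere, and
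\[
\max_j|\ip{x_j}\theta|\ge\frac{t}{4\sqrt d}\ge\frac{4\varepsilon}{L}.
\]
This bound on the support function is equivalent to (a).

Property (b) fails with probability at most $p^2\cdot p^{-9/2}$.

For (c), fix $S$ with $|S|=k\le\tau d/8$ and condition on its vectors. For $j\notin S$ we have $\E\|P_Sx_j\|\le\sqrt{\tau/8}$. The events $\|P_Sx_j\|\ge2\sqrt{\tau/8}$ are thus independent, each with probability at most $2e^{-c\tau d/8}$. The probability that $k$ of them occur, for some $k\ge1$ and some $S$ of size $k$, is at most $\sum_{k\ge1}(2p^2e^{-c\tau d/8})^k$. This is small because $d/\log p$ is large.
\end{proof}

Our design is $X_j=\ip{x_j}{W}$ with $W\sim\mathcal N(0,I_d)$. By (b), its correlations are at most $C\varepsilon/L$ in absolute value. We use the responses
\[
y=\ip\theta W+\xi,\qquad\theta\in\R^d,
\]
where $\xi\sim\mathcal N(0,1)$ is independent of $W$. Any dictionary has the form $(\ip{v_k}W)_{k\in[K]}$ for unit vectors $v_k$, and its $k$th element has correlation $\ip{v_k}\theta/\sqrt{1+\|\theta\|^2}$ with $y$. The data are functions of independent copies of the nonsingular Gaussian vector $(W,y)$. Hence the selection probabilities $\pi_k(\theta)$ are continuous in $\theta$.

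Suppose $\|\theta\|^2\ge1/3$. By (a), some $\beta$ with $\|\beta\|_1\le L$ has $\sum_j\beta_jx_j=4\varepsilon\theta/\|\theta\|$. Therefore
\begin{equation}\label{signal}
V_L([p])\ge\frac{8\varepsilon\|\theta\|}{\sqrt{1+\|\theta\|^2}}-16\varepsilon^2\ge2\varepsilon .
\end{equation}

\subsection{Proof of Statements (i) and (iii)}

\begin{lemma}\label{lem.bu}
For any selector of size at most $s$, there is a unit vector $\theta$ such that $\pi_k(\theta)\le2s/d$ whenever $\ip{v_k}\theta\ne0$.
\end{lemma}

\begin{proof}
On the unit sphere of $\R^d$, define
\[
F_k(\theta):=\Big(\pi_k(\theta)+\pi_k(-\theta)-\frac{2s}d\Big)_+\ip{v_k}\theta .
\]
Each $F_k$ is odd and continuous. Since $\sum_k\{\pi_k(\theta)+\pi_k(-\theta)\}\le2s$, at most $d-1$ of them are nonzero at any $\theta$. By the Borsuk--Ulam theorem, the odd map
\[
\theta\mapsto\sum_{k=1}^KF_k(\theta)\,(k,k^2,\dots,k^{d-1})\in\R^{d-1}
\]
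vanishes somewhere. Any $d-1$ or fewer of the vectors $(k,\dots,k^{d-1})$ are linearly independent, by Vandermonde's determinant. So every $F_k$ vanishes at that point.
\end{proof}

If $s<\tau d/2$, then at this $\theta$ all the stable elements are uncorrelated with $y$. Being jointly Gaussian with $y$, they are jointly independent of it. With \eqref{signal}, this proves (i).

For (iii), note that $R_j^2(S)=\|P_Sx_j\|^2$. Define a new selector $\hat S'$ as $\{j:R_j^2(\hat S)\ge\tau/2\}$ if $|\hat S|\le\tau d/8$, and as $\emptyset$ otherwise. By Lemma \ref{lem.design}(c) it has size at most $2s$. Apply Lemma \ref{lem.bu} to $\hat S'$. At the resulting $\theta$, every feature correlated with $y$ has
\[
\E R_j^2(\hat S)\le\frac\tau2+\Prob(j\in\hat S')+\Prob\Big(|\hat S|>\frac{\tau d}8\Big)\le\frac\tau2+\frac{4s}d+\frac{8s}{\tau d}.
\]
This is less than $\tau$ if $s<\tau^2d/24$. \qed

\subsection{Proof of Statement (ii) and Remark \ref{rem.seed}}\label{app.hyper}

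A dictionary element is useful only on a small set of $\theta$. We show that if it is stable on part of that set, then it is selected on a much larger set.

Draw $\theta=G/\sqrt d$ with $G\sim\mathcal N(0,I_d)$. Let $\mathcal R$ be the event that $\|\theta\|^2\ge1/3$ and the selector is reliable at $\theta$. Define the events
\[
U_k:=\big\{\pi_k(\theta)\ge\tau,\ |\ip{v_k}\theta|\ge\varepsilon/(2L)\big\}.
\]
On $\mathcal R$, \eqref{signal} gives $\varepsilon\le V_L(S_\tau)\le2L\max_{k\in S_\tau}|\ip{v_k}\theta|$. Hence $\mathcal R\subseteq\bigcup_kU_k$. The bound $\Prob(|\mathcal N(0,1)|\ge t)\le e^{-t^2/2}$ gives
\begin{equation}\label{small}
\Prob(U_k)\le\exp\Big(-\frac{\varepsilon^2d}{8L^2}\Big)\le p^{-c_1},\qquad c_1:=2^{-14}.
\end{equation}

Next we simulate the data from one noisy observation of $\theta$. Put $n':=9(n+d)$ and $Y:=\theta+G'/\sqrt{n'}$, where $G'$ is an independent copy of $G$. Draw an independent $n\times d$ standard Gaussian matrix $\boldsymbol W$. The event $\mathcal B:=\{\|\boldsymbol W\|_{\rm op}^2\le n'\}$ fails with probability at most $e^{-(n+d)/2}\le\tau/2$. On $\mathcal B$, set
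\[
\boldsymbol y:=\boldsymbol WY+(I_n-\boldsymbol W\boldsymbol W^\top/n')^{1/2}\boldsymbol\xi
\]
with a fresh $\boldsymbol\xi\sim\mathcal N(0,I_n)$. Given $\theta$ and $\boldsymbol W$, this vector has the correct law $\mathcal N(\boldsymbol W\theta,I_n)$. Run the selector on the resulting data, and let $f_k(Y)$ be the conditional probability, given $Y$, that $\mathcal B$ holds and $k$ is selected. Then
\begin{equation}\label{simulate}
\pi_k(\theta)-\tau/2\le\E[f_k(Y)\mid\theta]\le\pi_k(\theta).
\end{equation}

After rescaling, $\theta$ and $Y$ are standard Gaussian vectors whose corresponding coordinates have correlation $\varrho$, where $\varrho^2=n'/(n'+d)$. For such a pair, the hypercontractive inequality of \citet{Nel} states that
\[
\E\big(\E[f(Y)\mid\theta]^2\big)\le\big(\E|f(Y)|^{1+\varrho^2}\big)^{2/(1+\varrho^2)} .
\]
Since $0\le f_k\le1$, this and \eqref{simulate} give $(\tau^2/4)\Prob(U_k)\le(\E f_k(Y))^{2/(1+\varrho^2)}$. By \eqref{small},
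\[
\E f_k(Y)\ge\frac{\tau^2}4\Prob(U_k)^{(1+\varrho^2)/2}\ge\frac{\tau^2}4\Prob(U_k)\,p^{\,c_1(1-\varrho^2)/2}.
\]
Now $1-\varrho^2=d/(9n+10d)$ is at least a constant times $m/(m+n)$. Summing over $k$ shows that every selector satisfies
\begin{equation}\label{bayes}
\E\sum_k\pi_k(\theta)\ge\frac{\tau^2}4\,\Prob(\mathcal R)\,p^{\,cm/(m+n)} .
\end{equation}
The left side is at most the size of the selector. By Chebyshev's inequality, $\Prob(\|\theta\|^2\ge1/3)\ge1/2$. A selector that is reliable for every response therefore has $\Prob(\mathcal R)\ge1/2$, which proves (ii).

For Remark \ref{rem.seed}, apply \eqref{bayes} to each seed and average. The average of $\Prob(\mathcal R)$ is at least $1/4$. \qed

\section{Proof of Theorem \ref{thm.upper}}\label{app.upper}

We first show that a typical anchor has few near-ties at every residual of bounded norm. We then show that the two convex programs are Lipschitz and lose little predictive accuracy. Gaussian concentration of the gaps completes the proof.

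\subsection{Properties of the Anchor}

Theorem 1.4 of \citet{LMPV} gives the following for an $M\times p$ standard Gaussian matrix $\Gamma$ and a bounded set $D\subset\R^p$. With probability at least $1-e^{-t^2}$,
\[
\sup_{x\in D}\big|\|\Gamma x\|-\sqrt M\|x\|\big|\le C\Big(\E\sup_{x\in D}\ip Gx+t\sup_{x\in D}\|x\|\Big),
\]
where $G\sim\mathcal N(0,I_p)$. Write $A=\Gamma\Sigma^{1/2}/\sqrt M$, and take $D=\{\Sigma^{1/2}v:\|v\|_1\le1\}$ and $t=\sqrt\ell$. The expected supremum is at most $\sqrt{2\ell}$, and $D$ has radius $1$. So, with probability at least $1-1/(2p)$,
\begin{equation}\label{embed}
\big|\|Av\|-\|\Sigma^{1/2}v\|\big|\le\nu\|v\|_1\quad\text{for all }v\in\R^p,\qquad\nu:=C_0\sqrt{\ell/M}.
\end{equation}
Because $\ell/\eta^2\le3200m$, the assumption $n,M\ge C_1m$ implies
\begin{equation}\label{sizes}
\nu\le\eta,\qquad\min\{n,M\}\ge81\ell/\eta^2 .
\end{equation}
In particular, \eqref{embed} gives $\|a_i\|\le2$ for all $i$, and so
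\begin{equation}\label{gaplip}
|g_i(u)-g_i(u')|\le2\|A^\top(u-u')\|_\infty\le4\|u-u'\| .
\end{equation}
By a union bound, with probability at least $1-1/(2p)$ we also have
\begin{equation}\label{bonus}
\max_{i\in J}\gamma\omega_i\le2\eta .
\end{equation}

Let $N(u,t):=|\{i\in J:g_i(u)\le t\}|$ count the near-ties at $u$.

\begin{lemma}\label{lem.count}
Fix $A$ satisfying \eqref{embed}, and put $\delta:=\gamma/(6\sqrt\ell)$. With probability at least $1-1/p$ over the bonuses, for all $\|u\|\le3$ and all $t\ge0$,
\[
N(u,\delta)\le6M\qquad\text{and}\qquad N(u,t)\le N_0e^{2t/\gamma}.
\]
\end{lemma}

\begin{proof}
We first fix $u$ and show, as in \citet{MPVX}, that for integers $k\ge1$,
\begin{equation}\label{geom}
\Prob\{N(u,t)>k\}\le(1-e^{-t/\gamma})^k .
\end{equation}
We may assume $k<2p$. The scores are independent and almost surely distinct. For $I\subset J$ with $|I|=k$, let $h^I$ be the largest score outside $I$. If $N(u,t)>k$, then the set $I$ of the $k$ highest scores has $h^I<h_i\le h^I+t$ for all $i\in I$. For every real $h$, the exponential law gives
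\[
\Prob(h<h_i\le h+t)\le(1-e^{-t/\gamma})\Prob(h_i>h).
\]
Conditioning on the scores outside $I$, we obtain
\[
\Prob(h^I<h_i\le h^I+t\ \ \forall i\in I)\le(1-e^{-t/\gamma})^k\,\Prob(h_i>h^I\ \ \forall i\in I).
\]
The events on the right are disjoint for distinct $I$. Summing over $I$ proves \eqref{geom}.

Next we construct a net. Let $D_0:=\{u\in\R^M:\|u\|\le1,\ \|A^\top u\|_\infty\le\eta/2\}$. A uniform point of the unit ball falls outside $D_0$ with probability at most $2pe^{-M\eta^2/32}\le1/2$, by \eqref{sizes}. Let $\mathcal U$ be a maximal subset of the ball of radius $3$ whose distinct points satisfy $\|A^\top(u-u')\|_\infty>\delta$. The sets $u+(\delta/\eta)D_0$, $u\in\mathcal U$, are disjoint and lie in the ball of radius $4$. Comparing volumes,
\[
|\mathcal U|\le2(4\eta/\delta)^M=2(24\ell^{3/2})^M\le2(2\sqrt\ell)^{5M}.
\]
By maximality and \eqref{gaplip}, each $u$ with $\|u\|\le3$ has a $u_0\in\mathcal U$ such that $N(u,t)\le N(u_0,t+2\delta)$ for all $t$.

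By \eqref{geom}, $\Prob\{N(u_0,3\delta)>6M\}\le(2\sqrt\ell)^{-6M}$. A union bound over $\mathcal U$ gives the first claim, except with probability $2\cdot2^{-M}$.

For the second claim, put $H:=6M\log(2\sqrt\ell)$. For an integer $q\ge1$, apply \eqref{geom} with $k=\lceil Hqe^q\rceil\le He^{2q}$ to get
\[
\Prob\{N(u_0,q\gamma)>He^{2q}\}\le e^{-Hq}.
\]
The sum of these bounds over $q$ and $u_0$ is at most $2e^{-H}|\mathcal U|\le4\cdot2^{-M}$. Outside the corresponding events, take $q=\lfloor t/\gamma\rfloor+2$, so that $t+2\delta\le q\gamma$. Then $N(u,t)\le e^4He^{2t/\gamma}\le N_0e^{2t/\gamma}$. Finally, $6\cdot2^{-M}\le1/p$ by \eqref{sizes}.
\end{proof}

From now on, fix an anchor that satisfies \eqref{embed}, \eqref{bonus} and the conclusion of Lemma \ref{lem.count}. These conditions hold together with probability at least $1-2/p$, and none of them involves the response. Now fix any response. Since $(b^\top v)^2\le v^\top\Sigma v$ for all $v$, we can write $b=\Sigma^{1/2}\theta$ with $\theta\in\R^p$ and $\|\theta\|\le1$.

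\subsection{The Two Convex Programs}

\begin{lemma}\label{lem.z}
The map $z(\cdot)$ in \eqref{step2} has the following properties.
\begin{enumerate}[(a)]
\item $\frac\eta2\|z(x)\|^2+\|x-A^\top z(x)\|_\infty\le\frac{5\eta}2+\|x-b\|_\infty$ for all $x\in\R^p$.
\item The map $\vartheta\mapsto z(\Sigma^{1/2}\vartheta)$ is $\Lambda$-Lipschitz in the Euclidean norm.
\end{enumerate}
\end{lemma}

\begin{proof}
By the minimax theorem and \eqref{embed},
\[
\min_{\|z\|\le1}\|b-A^\top z\|_\infty=\max_{\|v\|_1\le1}\big(b^\top v-\|Av\|\big)\le\max_{\|v\|_1\le1}\big(\|\Sigma^{1/2}v\|-\|Av\|\big)\le\eta .
\]
At a minimizer of the left side, the objective in \eqref{step2} is at most $\eta/2+(\|x-b\|_\infty+\eta)+\eta$. Since $\psi\ge\|\cdot\|_\infty$, (a) follows.

For (b), we first note that
\begin{equation}\label{coco}
\ip{\nabla\psi(x)-\nabla\psi(x')}{x-x'}\ge\gamma\|\nabla\psi(x)-\nabla\psi(x')\|_1^2 .
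\end{equation}
Indeed, $\nabla\psi(x)_j=w_{j,+}-w_{j,-}$, where $w\in\Delta_J$ has $w_{j,\pm}\propto e^{\pm x_j/\gamma}$. The left side of \eqref{coco} equals $\gamma\sum_i(w_i-w_i')\log(w_i/w_i')$, which is at least $\gamma\|w-w'\|_1^2$ by Pinsker's inequality.

The optimality condition for \eqref{step2} at $x=\Sigma^{1/2}\vartheta$ is $\eta z=Av$, where $v=\nabla\psi(\Sigma^{1/2}\vartheta-A^\top z)$. Take two inputs, and write $\dot\vartheta$, $\dot z$ and $\dot v$ for the differences of the corresponding quantities. Then $A\dot v=\eta\dot z$. By \eqref{coco} and \eqref{embed},
\[
\eta\|\dot z\|^2+\gamma\|\dot v\|_1^2\le\ip{\Sigma^{1/2}\dot v}{\dot\vartheta}\le\|\dot\vartheta\|\big(\eta\|\dot z\|+\nu\|\dot v\|_1\big).
\]
Since $\nu\|\dot\vartheta\|\|\dot v\|_1-\gamma\|\dot v\|_1^2\le\nu^2\|\dot\vartheta\|^2/(4\gamma)$, we get
\[
\|\dot z\|^2\le\|\dot\vartheta\|\|\dot z\|+\frac{\nu^2}{4\gamma\eta}\|\dot\vartheta\|^2 .
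\]
Hence $\|\dot z\|\le\{1+\nu/(2\sqrt{\gamma\eta})\}\|\dot\vartheta\|=\Lambda\|\dot\vartheta\|$.
\end{proof}

\begin{lemma}\label{lem.u}
Let $w$ solve \eqref{step3}, and put $u=z-A\beta(w)$.
\begin{enumerate}[(a)]
\item If $w_i>0$, then $g_i(u)=0$.
\item The residual $u$ is determined by $z$ and is a $1$-Lipschitz function of it.
\item $\|u\|^2\le\|z-A\beta\|^2+4L\eta$ whenever $\|\beta\|_1\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of the objective at $w$ is $-h(u)$. So $w$ maximizes $\ip{\cdot}{h(u)}$ over $\Delta_J$, which gives (a). For two solutions with inputs $z$ and $z'$, it follows that
\[
0\le L\ip{w-w'}{h(u)-h(u')}=\ip{(z-z')-(u-u')}{u-u'} .
\]
Thus $\|u-u'\|\le\|z-z'\|$, which is (b). By \eqref{bonus}, the bonus term in \eqref{step3} varies by at most $2\eta$ over $\Delta_J$. This gives (c).
\end{proof}

\begin{lemma}\label{lem.pred}
If $\|\hat b-b\|_\infty\le\eta$, then $V(\hat\beta)\ge V_L([p])-\varepsilon$.
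\end{lemma}

\begin{proof}
Lemma \ref{lem.z}(a) gives $\|\hat z\|^2\le7$ and $\|b-A^\top\hat z\|_\infty\le9\eta/2$. Lemma \ref{lem.u}(c) with $\beta=0$ gives $\|\hat u\|\le3$, so $\|A\hat\beta\|\le6$. Let $\beta^*$ attain $V_L([p])$. Since $V(\beta^*)\ge0$, we have $\|\Sigma^{1/2}\beta^*\|\le2$.

Put $\tilde V(\beta):=2\ip{\hat z}{A\beta}-\|A\beta\|^2$. For $\|\beta\|_1\le L$, \eqref{embed} implies
\[
|V(\beta)-\tilde V(\beta)|\le9L\eta+L\eta\big(2\min\{\|A\beta\|,\|\Sigma^{1/2}\beta\|\}+L\eta\big).
\]
This is at most $22L\eta$ at $\hat\beta$ and at most $14L\eta$ at $\beta^*$. By Lemma \ref{lem.u}(c), $\tilde V(\hat\beta)\ge\tilde V(\beta^*)-4L\eta$. The total loss is at most $40L\eta=\varepsilon$.
\end{proof}

\subsection{Concentration of the Gaps}

The statistic $\hat b$ does not depend on the scale of $y$, so assume $\mathrm{sd}(y)=1$. We can represent
\[
X=\Sigma^{1/2}\big\{\theta y+(I-\theta\theta^\top)^{1/2}\zeta\big\},
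\]
with $\zeta\sim\mathcal N(0,I_p)$ independent of $y$. Therefore
\[
\hat b=\Sigma^{1/2}\hat\theta,\qquad
\hat\theta:=\frac{\theta\|\boldsymbol y\|+(I-\theta\theta^\top)^{1/2}G}{\sqrt n},
\]
where $G:=\sum_{k=1}^ny_k\zeta_k/\|\boldsymbol y\|$ is standard Gaussian and independent of $\boldsymbol y$. The matrix $[\,\theta,\ (I-\theta\theta^\top)^{1/2}\,]$ has orthonormal rows. So $\hat\theta$ is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $(\boldsymbol y,G)$. By Lemmas \ref{lem.z}(b) and \ref{lem.u}(b) and by \eqref{gaplip}, each gap $g_i(\hat u)$ is a $\kappa$-Lipschitz function of this vector. With $\mu_i:=\E g_i(\hat u)$, we get
\begin{equation}\label{conc}
\Prob\big(|g_i(\hat u)-\mu_i|\ge t\big)\le2e^{-t^2/(2\kappa^2)} .
\end{equation}

The same representation and \eqref{sizes} give
\begin{equation}\label{berr}
\E\|\hat b-b\|_\infty\le\E\Big|\frac{\|\boldsymbol y\|}{\sqrt n}-1\Big|+\sqrt{\frac{2\ell}n}\le\sqrt{\frac2n}+\sqrt{\frac{2\ell}n}\le\frac\eta3 .
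\end{equation}
By Lemmas \ref{lem.z}(a) and \ref{lem.u}(c), $\E\|\hat u\|^2\le5+2/3+4L\eta<9$. Hence $\bar u:=\E\hat u$ has $\|\bar u\|\le3$. Each $g_i$ is convex, so $\mu_i\ge g_i(\bar u)$ by Jensen's inequality. Lemma \ref{lem.count} holds at every point of the ball, including $\bar u$, and so
\begin{equation}\label{meancount}
|\{i:\mu_i\le t\}|\le N(\bar u,t)\le N_0e^{2t/\gamma}\qquad\text{for all }t\ge0 .
\end{equation}

Call $i\in J$ \emph{atypical} if $|g_i(\hat u)-\mu_i|\ge\max\{r,\mu_i/3\}$. Group the indices by the value of $k=\lfloor\max\{1,\mu_i/(3r)\}\rfloor$. An index in group $k$ has $\mu_i\le6kr$, and it is atypical only if its gap deviates by at least $kr$. By \eqref{conc} and \eqref{meancount}, the expected number of atypical indices is at most
\[
2N_0\sum_{k\ge1}\exp\Big(\frac{12kr}\gamma-\frac{k^2r^2}{2\kappa^2}\Big)
\le2N_0\sum_{k\ge1}\exp\Big(-\frac{kr^2}{4\kappa^2}\Big)
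\le2N_0\sum_{k\ge1}\Big(\frac{\alpha}{4N_0}\Big)^k\le\alpha .
\]
The first two inequalities use the two terms of \eqref{margin}, in order. An index that is not atypical satisfies
\begin{equation}\label{chain}
g_i(\hat u)=0\ \Longrightarrow\ \mu_i\le r\ \Longrightarrow\ g_i(\hat u)\le2r\ \Longrightarrow\ \mu_i\le3r .
\end{equation}

Define
\[
T_-:=\big\{j:\min\{\mu_{(j,+)},\mu_{(j,-)}\}\le r\big\},\qquad
T_+:=\big\{j:\min\{\mu_{(j,+)},\mu_{(j,-)}\}\le3r\big\}.
\]
Each element of $\hat S\setminus T_+$ requires its own atypical index, so $\E|\hat S|\le|T_+|+\alpha$. With probability at least $1-\alpha$ no index is atypical. Then \eqref{chain} and Lemma \ref{lem.u}(a) give
\[
\operatorname{supp}\hat\beta\subseteq T_-\subseteq\hat S\subseteq T_+ .
\]
By \eqref{berr}, $\|\hat b-b\|_\infty\le\eta$ with probability at least $2/3$. As $\alpha\le1/2$, these two events intersect. On their intersection, Lemma \ref{lem.pred} gives $V_L(T_-)\ge V(\hat\beta)\ge V_L([p])-\varepsilon$. The outer terms are not random, so $V_L(T_-)\ge V_L([p])-\varepsilon$.

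\subsection{Proof of Statements (i) and (ii)}

We have $|T_+|\le N(\bar u,3r)$, and
\[
\frac{\kappa^2}{\gamma^2}=\frac{16\Lambda^2\ell^2}{n\eta^2}\le C\Lambda^2\,\frac{m\log p}n,\qquad
\Lambda^2\le C\Big(1+\frac{m\log p}M\Big).
\]

In case (i), $\Lambda\le C$ and $N_0\le Cm(\log p)^2$. By \eqref{margin},
\[
\frac{6r}\gamma\le288\frac{\kappa^2}{\gamma^2}+12\frac\kappa\gamma\sqrt{\log\frac{4N_0}\alpha}
\le324\frac{\kappa^2}{\gamma^2}+\log\frac{4N_0}\alpha .
\]
So \eqref{meancount} gives $|T_+|\le4\alpha^{-1}N_0^2\,p^{\,Cm/n}$, which proves (i).

In case (ii), $\Lambda^2\le C\log p$. Also $\log(4N_0/\alpha)\le C\log(m/\alpha)$, because $1\le\log p\le m$. If the constant in the assumption on $n$ is large enough, then
\[
\frac{\kappa^2}{\gamma^2}\le\frac1{1296\,\ell\log(4N_0/\alpha)} .
\]
Both terms in \eqref{margin} are then at most $\gamma/(18\sqrt\ell)=\delta/3$. Lemma \ref{lem.count} gives $|T_+|\le N(\bar u,\delta)\le6M$. \qed

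\section{Other Results}\label{app.other}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Theorem \ref{thm.lower}(i) gives $s^*(n)\ge cm$, which is the lower bound in (ii). Multiplying it by the bound in Theorem \ref{thm.lower}(ii) gives
\[
s^*(n)^2\ge\frac{c\tau^2}8\,m\,p^{\,cm/(m+n)}\ge\sqrt m\,p^{\,cm/(m+n)},
\]
because $m\ge\varepsilon_0^{-2}$ is large. This is the lower bound in (i).

For the upper bounds, put $\alpha=\min\{1/2,1-\tau\}$. Suppose $n\ge C_1m$. For each design, an anchor with the property in Theorem \ref{thm.upper} exists, since $1-2/p>0$. Fixing it gives a deterministic selector that is reliable for every response. Theorem \ref{thm.upper}(ii) gives the upper bound in (ii). Since $\log p\le m$ and $m/n\le2m/(m+n)$, Theorem \ref{thm.upper}(i) gives
\[
s^*(n)\le Cm^6p^{\,Cm/(m+n)} .
\]
If instead $n<C_1m$, select all the features. Then
\[
\log s^*(n)\le\log p\le(1+C_1)\frac{m}{m+n}\log p .
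\]
These two bounds give the upper bound in (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.upper}]
The fraction of half-samples on which $T_-\subseteq\hat S\subseteq T_+$ fails has mean at most $\alpha$. By Markov's inequality it is at most $1-\tau$ with probability at least $1-\alpha/(1-\tau)$. On that event each feature in $T_-$ has vote share at least $\tau$, and each feature outside $T_+$ has vote share at most $1-\tau<\tau$.
\end{proof}

\begin{remark}[Prediction without stability]\label{rem.maurey}
For a good anchor and $n\ge C_1m$, Lemma \ref{lem.pred} and \eqref{berr} give $V(\hat\beta)\ge V_L([p])-\varepsilon$ with probability at least $2/3$. Following Maurey \citep{Pis}, draw $k=\lceil L^2/\varepsilon\rceil$ indices independently from $\hat w$, and let $\tilde w$ be their empirical distribution. Then $\beta(\tilde w)$ has at most $k$ nonzero coordinates, and
\[
\E[V(\beta(\tilde w))\mid\hat w]\ge V(\hat\beta)-L^2/k\ge V(\hat\beta)-\varepsilon .
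\]
\end{remark}

\end{document}
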